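# Global convergence and misconvergence of the inexact Jacobi-Davidson method for the smallest eigenpair of a Hermitian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The Jacobi-Davidson (JD) method is the Rayleigh quotient iteration (RQI) with subspace acceleration. Published global results give its convergence to some eigenvalue, which need not be the wanted one. We find an inner accuracy that excludes such misconvergence. Let $A$ be Hermitian with a simple smallest eigenvalue, let the shift be the smallest Ritz value $\theta_k$, and let $\xi_k$ be the relative residual of the $k$th RQI system. We prove that, in exact arithmetic, the method converges to the smallest eigenpair from every starting vector not orthogonal to its eigenvector, provided that $\sum_k\xi_k^2/(\theta_k-\theta_{k+1})$ stays below an explicit bound. The bound depends only on the starting vector, the first spectral gap and the spread of $A$. The inner solver is arbitrary, and any Ritz vectors except the current one may be discarded at any step. The theorem becomes false if the tolerances are multiplied by 160. Moreover, for every sufficiently small fixed tolerance in the correction equation there is a $4\times4$ matrix on which JD with MINRES, restarted with one vector at every step, converges to the second smallest eigenpair from an open set of starting vectors.

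**Keywords:** Hermitian matrix, inexact RQI, Jacobi-Davidson, restart, global convergence, misconvergence, uniform positiveness

**MSC(2020):** 65F15

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, and suppose that its smallest eigenvalue $\lambda$ and a unit eigenvector $x$ are wanted. Given a unit vector $u_k$ with Rayleigh quotient $\theta_k$, the RQI [1] solves $(A-\theta_kI)w=u_k$. The JD method [2] adds the solution to a search space, extracts the smallest Ritz pair, and restarts from time to time with a few Ritz vectors. For large $A$ the linear systems are solved only approximately. How accurately must they be solved for the method to find $\lambda$ rather than another eigenvalue?

The effect of the inner accuracy on the local rate is well understood [3–7]. Jia and Wang [8] drew attention to its effect on the limit. They showed that an inner residual directed against $x$ can make the inexact RQI misconverge, and they introduced the uniform positiveness condition, which keeps the $x$-component of the perturbed right-hand side away from zero. That condition involves the unknown $x$ at every step, and their analysis is local and has no subspace acceleration. For JD with a search space and a fixed target, Jia and Li [9] compared one inexact expansion with the exact one. They remarked that a global analysis, in which the space accumulates all earlier errors, seems impossible.

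The published global theory does not identify the limit. Building on Crouzeix, Philippe and Sadkane [10], Aishima [11, 12] proved that the Ritz values of restarted JD converge to eigenvalues, though not necessarily to the extremal ones. For the restarted Lanczos method, by contrast, it suffices that the starting vector is not orthogonal to $x$ [11]; see also Sorensen [13].

We prove a theorem of the latter kind for the inexact JD method. Let $\xi_k$ be the relative residual of the $k$th system, normalized as in (2.1) below, and let $r_1$ be the initial eigenvalue residual. If $x^*u_1\ne0$ and

$$\Big(\sum_k\xi_k^2\,\frac{\lambda_n-\lambda}{\theta_k-\theta_{k+1}}\Big)^{1/2}\leqslant\frac{(\lambda_2-\lambda)\,|x^*u_1|}{40\,\|r_1\|},\tag{1.1}$$

then the method reaches $(\lambda,x)$ or converges to it cubically. This holds for every inner solver, preconditioned or not, and for every rule of restarting with Ritz vectors that keeps the current one. Given a lower bound for the gap and an upper bound for the spread, (1.1) can be enforced with high probability for a random start by a computable inner stopping test. The constant $1/40$ cannot be replaced by $4$, and the customary fixed tolerance is not sufficient, even with MINRES.

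The proof follows a component along $x$ that must grow but is bounded, an idea familiar from restarted Lanczos [11, 13]. With exact solves the search space is a rational Krylov space [14, 15], so all its Ritz residuals are parallel. Inner errors destroy this structure, and restarts pass the damage on. Stewart [16] measured the distance from a Krylov space by the departure of the residual matrix from rank one. Our main tool is a version of this measure weighted by the power $-3/2$ of the Ritz gaps. With this weight old errors are not amplified to first order, and new errors add in squares.

Section 2 describes the method, analyzes one outer iteration and proves the convergence theorem. Section 3 gives two rigorously analyzed examples of misconvergence. Arithmetic is exact throughout.

We use the following notation. The eigenvalues of $A$ are $\lambda=\lambda_1<\lambda_2\leqslant\cdots\leqslant\lambda_n$, with orthonormal eigenvectors $x=x_1,x_2,\ldots,x_n$, and $L=\lambda_n-\lambda$. The acute angle between $u_k$ and $x$ is $\phi_k$. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm.

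## 2 The inexact JD method

### 2.1 The method

We write the approximate solution $w_k$ of the $k$th system in the form

$$(A-\theta_kI)w_k=u_k+\xi_kd_k,\qquad \xi_k\geqslant0,\quad\|d_k\|=1,\quad d_k\perp u_k.\tag{2.1}$$

The condition $d_k\perp u_k$ only fixes the scaling of $w_k$. If $\|(A-\theta_kI)w-u_k\|=\xi<1$, then a multiple of $w$ satisfies (2.1) with $\xi_k\leqslant\xi/\sqrt{1-\xi^2}$.

**Algorithm 1: The inexact restarted JD**

- Choose a unit vector $u_1$ and set $\mathcal V_1=\mathrm{span}\{u_1\}$.
- For $k=1,2,\ldots$ do
  1. Set $\theta_k=u_k^*Au_k$ and $r_k=(A-\theta_kI)u_k$. If $r_k=0$, stop.
  2. Find $w_k$ satisfying (2.1) and set $\mathcal W_k=\mathcal V_k+\mathrm{span}\{w_k\}$.
  3. Let $u_{k+1}$ be a unit Ritz vector for the smallest Ritz value of $A$ on $\mathcal W_k$.
  4. Let $\mathcal V_{k+1}$ be spanned by $u_{k+1}$ and any set of other Ritz vectors from $\mathcal W_k$.

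Step 4 includes the unrestarted method, thick restarts of varying sizes, and restarts with one vector.

JD is usually stated with a correction $t_k\perp u_k$ satisfying

$$(I-u_ku_k^*)(A-\theta_kI)(I-u_ku_k^*)\,t_k=-r_k+s_k,\tag{2.2}$$

where $s_k\perp u_k$ is the inner residual. With $\gamma_k=r_k^*t_k$ this reads $(A-\theta_kI)(u_k+t_k)=\gamma_ku_k+s_k$. If $\gamma_k\neq0$, we obtain (2.1) with

$$w_k=(u_k+t_k)/\gamma_k,\qquad \xi_k=\|s_k\|/|\gamma_k|.\tag{2.3}$$

By (2.1), $r_k^*w_k=1$. Since $r_k\perp\mathcal V_k$, the component of $w_k$ orthogonal to $\mathcal V_k$ is nonzero. Write it as $\omega_kq_k$ with $\omega_k>0$ and $\|q_k\|=1$, so that $r_k^*q_k=1/\omega_k$. Put

$$\delta_k=\theta_k-\theta_{k+1},\qquad \sigma_k=\frac{q_k^*Aq_k-\theta_{k+1}}{L}\in[0,1].$$

The compression of $A-\theta_{k+1}I$ to $\mathrm{span}\{u_k,q_k\}$ is the positive semidefinite matrix

$$\begin{pmatrix}\delta_k&1/\omega_k\\1/\omega_k&L\sigma_k\end{pmatrix}.$$

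Let $\vartheta_k$ be the second smallest Ritz value on $\mathcal W_k$. The determinant and trace of this matrix, together with Cauchy interlacing, give

$$\delta_k\geqslant\frac1{L\omega_k^2}>0,\qquad \theta_k\leqslant\vartheta_k\leqslant\theta_k+L\sigma_k.\tag{2.4}$$

In particular $\theta_{k+1}$ is a simple Ritz value on $\mathcal W_k$. We measure the inner accuracy by

$$\varepsilon_k=\xi_k\sqrt{L/\delta_k}.$$

The following theorem collects facts of a known type [3–5, 10–12] in the form that we need.

**Theorem 2.1.** *Suppose that the $\xi_k$ are bounded. Then Algorithm 1 stops at an eigenpair, or $\theta_k$ decreases to an eigenvalue. If $\theta_k<\lambda_2$ for some $k$, then it stops at $(\lambda,x)$, or $\theta_k\to\lambda$, $\phi_k\to0$ and*

$$\sin\phi_{k+1}=O\big((\xi_k+\sin\phi_k)\sin^2\phi_k\big).\tag{2.5}$$

*Proof.* By (2.1), $\omega_k\min_j|\lambda_j-\theta_k|\leqslant(1+\xi_k^2)^{1/2}$. Hence (2.4) gives

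$$\min_j|\lambda_j-\theta_k|^2\leqslant L(1+\xi_k^2)\delta_k.$$

The $\delta_k$ are summable, which proves the first assertion. A limit below $\lambda_2$ must be $\lambda$, and then $\phi_k\to0$ because

$$(\lambda_2-\lambda)\sin^2\phi_k\leqslant\theta_k-\lambda\leqslant L\sin^2\phi_k.\tag{2.6}$$

Since $d_k\perp u_k$, we have $|x^*d_k|\leqslant\sin\phi_k$. So for large $k$,

$$\tan\angle(w_k,x)\leqslant\frac{\theta_k-\lambda}{\lambda_2-\theta_k}\cdot\frac{\sin\phi_k+\xi_k}{\cos\phi_k-\xi_k\sin\phi_k}.$$

Finally $\theta_{k+1}-\lambda\leqslant L\sin^2\angle(w_k,x)$ because $w_k\in\mathcal W_k$, and (2.5) follows from (2.6). $\square$

It remains to show that $\theta_k$ falls below $\lambda_2$.

### 2.2 Analysis of one outer iteration

In this subsection we scale $A$ so that $L=1$. This does not change $\xi_k$, $\varepsilon_k$ or $\sigma_k$.

Let $\mathcal V$ be a subspace with orthogonal projector $P$, and let $H=PA|_{\mathcal V}$. Let $(\theta,u)$ be the smallest Ritz pair and $r=(A-\theta I)u$. We call $\mathcal V$ *regular* if $\theta$ is a simple Ritz value and $r\ne0$. In this case put

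$$v=r/\|r\|,\qquad \Pi=I-P-vv^*,\qquad \mathcal Y=\mathcal V\cap u^\perp,\qquad M=(H-\theta I)|_{\mathcal Y}.$$

Then $\Pi$ is an orthogonal projector and $0<M\leqslant I$. Define

$$G=\Pi AM^{-3/2}:\mathcal Y\to\mathbb C^n,\qquad D(\mathcal V)=\|G\|_F,\qquad \Psi(\mathcal V)=\frac{|x^*u|}{\|r\|},$$

with $D(\mathcal V)=0$ if $\mathcal Y=\{0\}$. We call $D(\mathcal V)$ the *defect* of $\mathcal V$. It vanishes exactly when all Ritz residuals are parallel to $r$. From $x^*r=(\lambda-\theta)x^*u$ we get

$$(\theta-\lambda)\Psi(\mathcal V)=|x^*v|\leqslant1.\tag{2.7}$$

For a Ritz pair $(\mu,y)$ we have $\Pi Ay=(I-vv^*)(Ay-\mu y)$, and this does not change when other Ritz vectors are discarded. A restart therefore only restricts $G$ to a subspace. So if $\mathcal W_k$ is regular, then $\mathcal V_{k+1}$ is regular and

$$\Psi(\mathcal V_{k+1})=\Psi(\mathcal W_k),\qquad D(\mathcal V_{k+1})\leqslant D(\mathcal W_k).\tag{2.8}$$

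Now consider the expansion of a regular space $\mathcal V$ to $\mathcal W=\mathcal V+\mathrm{span}\{w\}$. We drop the subscript $k$, write $D$ and $\Psi$ for the quantities of $\mathcal V$, and mark those of $\mathcal W$ by a prime. Put

$$B=A-\theta I,\qquad C=H-\theta'I\ \text{ on }\mathcal V,\qquad K=H'-\theta'I\ \text{ on }\mathcal W.$$

Then $C=\mathrm{diag}(\delta,M+\delta I)$ is positive definite, and $K$ is positive semidefinite with null vector $u'$. Moreover $\|K^{1/2}y\|=\|C^{1/2}y\|$ for $y\in\mathcal V$, and $\|K^{1/2}q\|^2=\sigma$.

**Lemma 2.2.** *There is a linear map $E:\mathcal V\to\mathrm{range}(\Pi)$ such that*

$$\Pi By=EC^{1/2}PBy\quad\text{for all }y\in\mathcal W,\tag{2.9}$$

$$\|E\|_F^2\leqslant D^2+(1+D^2)\varepsilon^2.\tag{2.10}$$

*Proof.* Put $f=\xi d$, so that $Bw=u+f$ and $Pf\in\mathcal Y$. Write $y=\alpha u+y_0+\beta w$ with $y_0\in\mathcal Y$. Then

$$PBy=\beta u+y_1,\qquad y_1=My_0+\beta Pf\in\mathcal Y.$$

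Since $\Pi Bu=0$,

$$\Pi By=GM^{3/2}y_0+\beta\Pi f=GM^{1/2}y_1+\beta\hat f,\qquad \hat f=\Pi f-GM^{1/2}Pf.$$

Thus (2.9) holds with

$$Eu=\hat f/\sqrt\delta,\qquad E|_{\mathcal Y}=GM^{1/2}(M+\delta I)^{-1/2}.$$

We have $\|E|_{\mathcal Y}\|_F\leqslant D$ and $\|\hat f\|\leqslant\|\Pi f\|+D\|Pf\|\leqslant\xi\sqrt{1+D^2}$, which proves (2.10). $\square$

**Theorem 2.3.** *Let $\eta=\|E\|_F$ and $a=\|E^*q\|$. If $\theta'>\lambda$ and $20\eta\leqslant|x^*v|\neq0$, then $\mathcal W$ is regular and*

$$\ln\Psi'\geqslant\ln\Psi+\tfrac13\sigma-2a^2,\tag{2.11}$$

$$D'^2\leqslant\eta^2-\tfrac12a^2+5\eta^4\sigma.\tag{2.12}$$

*Proof.* Note that $a\leqslant\eta\leqslant1/20$.

*The new Ritz vector.* Put $c=v^*q=1/(\omega\|r\|)\in(0,1]$ and $h=PAq$. Since $C$ is definite, the null vector of $K$ can be scaled as $z-q$ with $z\in\mathcal V$. The equation $K(z-q)=0$ gives

$$z=C^{-1}h,\qquad \sigma=h^*z=\|C^{1/2}z\|^2.$$

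Let $\tilde u=(c/\delta)(z-q)$, a nonzero multiple of $u'$, and let $\tilde r=(A-\theta'I)\tilde u$, which is orthogonal to $\mathcal W$. Then $B\tilde u=\tilde r+cq-cz$, so $PB\tilde u=-cz$. By (2.9),

$$B\tilde u=mv+ce-cz,\qquad m=v^*B\tilde u,\quad e=-EC^{1/2}z,\quad\|e\|\leqslant\eta\sqrt\sigma.\tag{2.13}$$

Comparing the two expressions for $B\tilde u$ gives $\tilde r+cq=mv+ce$. Here $\tilde r\perp q$ and $e\perp v$. Multiplying by $q^*$, and taking norms, we obtain

$$m=1-q^*e,\qquad\|\tilde r\|^2=|m|^2-c^2(1-\|e\|^2).$$

Hence $|m-1|\leqslant1/20$ and

$$\|\tilde r\|\leqslant|m|\sqrt{1-0.9c^2}\leqslant|m|(1-0.4c^2).\tag{2.14}$$

*Proof of (2.11).* Let $y=(H-\lambda I)^{-1}z$ and $e_1=\Pi Ay$. Then

$$(A-\lambda I)y=z+(v^*Ay)v+e_1.\tag{2.15}$$

By (2.9), $e_1=E(H-\theta I)(H-\lambda I)^{-1}C^{1/2}z$. As $0\leqslant H-\theta I\leqslant H-\lambda I$, it follows that

$$\|e_1\|\leqslant\eta\sqrt\sigma,\qquad|q^*e_1|\leqslant a\sqrt\sigma.$$

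Multiplying (2.15) by $x^*$ and by $q^*$ gives

$$-x^*z=(v^*Ay)\,x^*v+x^*e_1,\qquad c\,v^*Ay=\Gamma-q^*e_1,$$

where $\Gamma=h^*(H-\lambda I)^{-1}C^{-1}h$. Since $H-\lambda I\leqslant I$ commutes with $C$, we have $\Gamma\geqslant\sigma$. Now multiply (2.13) by $x^*$ and substitute these relations:

$$(\lambda-\theta)\,x^*\tilde u=(m+\Gamma-q^*e_1)\,x^*v+c\,x^*(e+e_1).$$

The terms on the right satisfy

$$|m+\Gamma|\geqslant|m|+\Gamma\,\frac{\mathrm{Re}\,m}{|m|}\geqslant|m|+0.9\sigma,\qquad|q^*e_1|\leqslant\frac\sigma4+a^2,$$

$$\frac{c\,\|e+e_1\|}{|x^*v|}\leqslant\frac{c\sqrt\sigma}{10}\leqslant\frac{c^2+\sigma}{20}.$$

Put $Q=1+\sigma/2-1.1a^2\geqslant0.99$. By (2.7),

$$\frac{|x^*\tilde u|}{\Psi}\geqslant|m|+0.6\sigma-a^2-\frac{c^2}{20}\geqslant|m|\Big(Q-\frac{c^2}{10}\Big)\geqslant|m|\,Q\,(1-0.4c^2).$$

Thus $x^*\tilde u\ne0$. As $\theta'>\lambda$, this forces $\tilde r\neq0$, so $\mathcal W$ is regular. By (2.14),

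$$\frac{\Psi'}{\Psi}=\frac{|x^*\tilde u|}{\Psi\|\tilde r\|}\geqslant Q\geqslant\Big(1+\frac\sigma2\Big)(1-1.1a^2)\geqslant\exp\Big(\frac\sigma3-2a^2\Big).$$

*Proof of (2.12).* Let $b\in\mathcal Y'$. Since $v^*B\tilde u=m\neq0$, there is a unique vector

$$y_b\in M'^{-3/2}b+\mathrm{span}\{u'\}\quad\text{with}\quad v^*By_b=0,$$

and it depends linearly on $b$. Define $Tb=C^{1/2}PBy_b$. By (2.9),

$$(I-P)By_b=\Pi By_b=ETb.$$

Because $P'=P+qq^*$ and $\Pi'Au'=0$, we obtain

$$G'b=\Pi'By_b=(I-v'v'^*)(I-qq^*)ETb,\tag{2.16}$$

$$PBy_b=(K-\delta I)y_b-(q^*ETb)\,q.\tag{2.17}$$

By (2.4), $M'\geqslant\delta I$. Hence the vector

$$K^{1/2}(K-\delta I)y_b=(M'-\delta I)M'^{-1}b$$

has norm at most $\|b\|$. Applying $K^{1/2}$ to (2.17) therefore gives

$$\|Tb\|\leqslant\|b\|+a\sqrt\sigma\,\|Tb\|,$$

that is, $\|T\|\leqslant(1-a\sqrt\sigma)^{-1}$. Also $\|(I-qq^*)E\|_F^2=\eta^2-a^2$. By (2.16) and $a\sqrt\sigma\leqslant1/20$,

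$$D'^2\leqslant\frac{\eta^2-a^2}{(1-a\sqrt\sigma)^2}\leqslant\eta^2-a^2+3\eta^2a\sqrt\sigma\leqslant\eta^2-\frac{a^2}2+\frac92\eta^4\sigma.\qquad\square$$

The term $a^2$ occurs in both estimates. Whatever the accumulated errors take away from $\Psi$ is paid for by a decrease of the defect.

### 2.3 Convergence analysis

Based on Theorem 2.3, we can prove the main result. The parameter $g$ is the distance from $\lambda$ that is to be reached.

**Theorem 2.4.** *Let $g>0$, $\theta_1\geqslant\lambda+g$ and $\cos\phi_1>0$, and put*

$$\kappa=\frac{g\cos\phi_1}{\|r_1\|}\in(0,1].$$

*Let $\mathcal K$ be the set of steps $k$ of Algorithm 1 with $\theta_{k+1}\geqslant\lambda+g$. Suppose that*

$$\sum_{k\in\mathcal K}\frac{L\,\xi_k^2}{\theta_k-\theta_{k+1}}\leqslant\Big(\frac\kappa{40}\Big)^2.\tag{2.18}$$

*Then the following hold, whatever the directions $d_k$ and the restarts.*

(i) *For $k\in\mathcal K$ we have $r_{k+1}\neq0$ and*

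$$\frac{\cos\phi_{k+1}}{\|r_{k+1}\|}\geqslant0.99\,\exp\Big(\frac{\sigma_1+\cdots+\sigma_k}4\Big)\frac{\cos\phi_1}{\|r_1\|}.$$

(ii) *$\sum_{k\in\mathcal K}\sigma_k\leqslant4\ln(1/\kappa)+1$.*

(iii) *If $\lambda_j\geqslant\lambda+g$ and $g_j=\lambda_{j+1}-\lambda_j>0$, then at most $(4L/g_j)(4\ln(1/\kappa)+1)$ steps have both $\theta_k$ and $\theta_{k+1}$ in $[\lambda_j,\lambda_j+g_j/4]$.*

(iv) *$\theta_k<\lambda+g$ for some $k$.*

*In particular, if $g\leqslant\lambda_2-\lambda$ and the $\xi_k$ are bounded, then Algorithm 1 stops at $(\lambda,x)$ or converges to it at the rate (2.5).*

*Proof.* Scale $A$ and $g$ so that $L=1$, which leaves $\kappa$ unchanged. Write $D_k=D(\mathcal V_k)$ and $\Psi_k=\Psi(\mathcal V_k)$. Since $\theta_k$ decreases, $\mathcal K$ is an initial segment of the positive integers. We show by induction that for every $k\in\mathcal K$ the space $\mathcal V_k$ is regular and

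$$\Psi_k\geqslant0.99\,\Psi_1,\qquad D_k^2+2\varepsilon_k^2\leqslant(\kappa/25)^2.\tag{2.19}$$

For $k=1$ this follows from $x^*r_1\ne0$, $D_1=0$ and (2.18).

Let $k\in\mathcal K$ and assume the claim for all $i\leqslant k$. By (2.10) and (2.7),

$$\eta_i^2\leqslant D_i^2+2\varepsilon_i^2\leqslant(\kappa/25)^2,\qquad|x^*v_i|\geqslant g\Psi_i\geqslant0.99\kappa\geqslant20\eta_i.$$

So Theorem 2.3 applies at step $i$. By (2.8), $\mathcal V_{i+1}$ is regular and

$$\ln\Psi_{i+1}\geqslant\ln\Psi_i+\tfrac13\sigma_i-2a_i^2,$$

$$D_{i+1}^2\leqslant D_i^2+2\varepsilon_i^2-\tfrac12a_i^2+5(\kappa/25)^4\sigma_i.\tag{2.20}$$

Subtracting four times the second inequality from the first eliminates $a_i$:

$$\ln\Psi_{i+1}-4D_{i+1}^2\geqslant\ln\Psi_i-4D_i^2+\tfrac14\sigma_i-8\varepsilon_i^2.$$

Sum over $i\leqslant k$. Since $D_1=0$ and $8\sum_{i\leqslant k}\varepsilon_i^2\leqslant1/200$, we get

$$\ln\Psi_{k+1}\geqslant\ln\Psi_1+\tfrac14\sum_{i\leqslant k}\sigma_i-\tfrac1{200}.$$

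This gives (i) for this $k$, and $\Psi_{k+1}\geqslant0.99\Psi_1$. By (2.7), $g\Psi_{k+1}\leqslant1$, while $g\Psi_1=\kappa$. Hence

$$\sum_{i\leqslant k}\sigma_i\leqslant4\ln(1/\kappa)+1\leqslant2/\kappa^2.$$

If $k+1\in\mathcal K$, summing (2.20) now gives

$$D_{k+1}^2+2\varepsilon_{k+1}^2\leqslant\frac{\kappa^2}{800}+\frac{10\kappa^2}{25^4}<\Big(\frac\kappa{25}\Big)^2.$$

This completes the induction and proves (i) and (ii).

Next let $k$ be a step as in (iii). It belongs to $\mathcal K$, and $D(\mathcal W_k)\leqslant1$ by (2.12). Put $\mu=\vartheta_k-\lambda_j\in(0,1]$, and let $y$ be a unit Ritz vector for $\vartheta_k$. Let $P'$ be the orthogonal projector onto $\mathcal W_k$. Since $r_{k+1}\ne0$, we can choose $\alpha$ so that $z=y+\alpha u_{k+1}$ satisfies $(I-P')Az\perp r_{k+1}$. The definition of the defect then gives

$$\|(I-P')Az\|^2\leqslant D(\mathcal W_k)^2(\vartheta_k-\theta_{k+1})^3\leqslant\mu^3.$$

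The two Ritz values involved lie in $[\lambda_j,\lambda_j+\mu]$. So the number $F=z^*(A-\lambda_jI)z$ satisfies $F\geqslant\mu$ and $\|P'(A-\lambda_jI)z\|^2\leqslant\mu F$. As $(A-\lambda_jI)(A-\lambda_{j+1}I)$ is positive semidefinite,

$$g_jF\leqslant\|(A-\lambda_jI)z\|^2\leqslant\mu F+\mu^3\leqslant2\mu F.$$

Thus $\mu\geqslant g_j/2$, and (2.4) gives $\sigma_k\geqslant\vartheta_k-\theta_k\geqslant g_j/4$. Now (iii) follows from (ii).

Finally, suppose that (iv) fails. Then every step belongs to $\mathcal K$, the algorithm never stops by (i), and $\xi_k\leqslant\varepsilon_k\leqslant1/40$. By Theorem 2.1, $\theta_k$ decreases strictly to an eigenvalue in $[\lambda+g,\lambda_n)$. Let $j$ be the largest index of this eigenvalue. All but finitely many steps are then of the kind counted in (iii), a contradiction. The last assertion follows from (iv) and Theorem 2.1. $\square$

We comment that (i) and (2.7) give $|x^*r_k|\geqslant0.99\kappa\|r_k\|$ as long as $\theta_k\geqslant\lambda+g$. This is a counterpart of the uniform positiveness condition of [8]. It concerns the residual direction, and it is inherited from the starting vector instead of being assumed at every step.

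If the sum in (2.18) is taken over all steps, as in (1.1), then $\xi_k=O(\sqrt{\delta_k})=O(\sin\phi_k)$ by (2.6). The convergence is then cubic by (2.5). This proves the statement in Section 1, the case $\theta_1<\lambda_2$ being covered by Theorem 2.1. The order $\xi_k=O(\sin\phi_k)$ is the one traditionally used to obtain cubic local convergence [3, 5].

For a random start the condition can be enforced without knowing $x$.

**Corollary 2.5.** *Let $0<g\leqslant\lambda_2-\lambda$, $\bar L\geqslant L$ and $0<p<1$, and let $u_1$ be uniformly distributed on the unit sphere of $\mathbb C^n$. With probability at least $1-p^2$, every run of Algorithm 1 whose corrections (2.2) satisfy*

$$r_k^*t_k\neq0,\qquad\|s_k\|\,\|t_k\|\leqslant\frac{p\,g}{30\,k\,\bar L^2\sqrt n}\,|r_k^*t_k|^2\tag{2.21}$$

*stops at $(\lambda,x)$ or converges to it cubically.*

*Proof.* The event $\cos\phi_1<p/\sqrt n$ has probability $1-(1-p^2/n)^{n-1}\leqslant p^2$. Outside it, $\|r_1\|\leqslant L/2$ gives $\kappa/40\geqslant pg/(20\bar L\sqrt n)$. By (2.3), $\omega_k\leqslant\|t_k\|/|\gamma_k|$, and so by (2.4),

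$$\varepsilon_k\leqslant L\xi_k\omega_k\leqslant\frac{L\|s_k\|\,\|t_k\|}{|\gamma_k|^2}\leqslant\frac{pg}{30\,k\,\bar L\sqrt n}.$$

Since $(\sum k^{-2})^{1/2}<3/2$, condition (1.1) holds. $\square$

If $A-\theta_kI$ and the correction equation are nonsingular, the exact correction has $s_k=0$ and $r_k^*t_k\neq0$. Any convergent inner solver then meets (2.21) after finitely many steps.

A small $\|r_k\|$ does not by itself show that $\theta_k$ is near $\lambda$, because the iterates may pass close to another eigenvector. Part (iii) bounds the duration of such a passage. Part (ii) supplies a test: under (2.18), once $\sigma_1+\cdots+\sigma_k>4\ln(1/\kappa)+1$, we know that $\theta_{k+1}<\lambda+g$.

Theorem 2.4 also applies to interior eigenvalues. Let $\tau>u_1^*Au_1$ be a target that is not an eigenvalue, and suppose that the eigenvalue immediately below $\tau$ is simple. Use harmonic Ritz vectors [2] for extraction and restart, with the largest harmonic Ritz value $\theta$ below $\tau$ as the shift. Harmonic Ritz pairs on $\mathcal V$ correspond to Ritz pairs of $\hat A=(A-\tau I)^{-1}$ on $(A-\tau I)\mathcal V$. If $(A-\theta I)w=u+f$ and $\hat\theta=1/(\theta-\tau)$, then

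$$(\hat A-\hat\theta I)(A-\tau I)(w+\hat\theta u)=-\hat\theta^2\big((A-\tau I)u+(\theta-\tau)f\big).$$

The method is therefore Algorithm 1 for $\hat A$, with relative inner residuals $|\theta-\tau|\,\|f\|/\|(A-\tau I)u\|$ before rescaling. If the hypotheses of Theorem 2.4, including those of its last assertion, hold for $\hat A$, the method converges to the eigenvalue immediately below $\tau$.

## 3 Misconvergence of the inexact JD method

In this section we first show that (2.18) is sharp up to its constant. We then show that a fixed tolerance can fail with a standard inner solver.

### 3.1 Sharpness of the inner accuracy

As in the first experiment of [8], the inner residual in the next example points along $-x$ before rescaling.

**Theorem 3.1.** *Let $A=\mathrm{diag}(-1,0,1)$, $g=1$ and $0<\rho\leqslant1/2$, and let*

$$u_1=(\rho\beta,\ \zeta,\ \beta)^T,\qquad\zeta=\sqrt{1-(1+\rho^2)\beta^2}.$$

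*For every sufficiently small $\beta>0$ there is a $w_1$ with $\varepsilon_1<4\kappa$ for which Algorithm 1 stops at $(\lambda_2,x_2)$, whatever the restart rule.*

*Proof.* We have $\theta_1=(1-\rho^2)\beta^2$ and $\|r_1\|^2=(1+\rho^2)\beta^2-\theta_1^2$. The vector

$$w=\Big(\frac{\rho\beta}{1-\theta_1},\ -\frac\zeta{\theta_1},\ \frac\beta{1-\theta_1}\Big)^T$$

satisfies

$$(A-\theta_1I)w=u_1-\frac{2\rho\beta}{1-\theta_1}\,x.$$

So a multiple $w_1$ of $w$ satisfies (2.1) with $\xi_1\leqslant2\rho\beta(1+o(1))$ as $\beta\to0$. The space $\mathcal W_1$ is spanned by $x_2$ and $(\rho,0,1)^T$. Its Ritz values are $0$ and $(1-\rho^2)/(1+\rho^2)>0$. Hence $u_2=x_2$, $r_2=0$ and $\delta_1=\theta_1$. Finally $L=2$ and $\kappa\to\rho/\sqrt{1+\rho^2}$, so

$$\limsup_{\beta\to0}\frac{\varepsilon_1}\kappa\leqslant\Big(8\,\frac{1+\rho^2}{1-\rho^2}\Big)^{1/2}\leqslant\sqrt{40/3}<4.\qquad\square$$

Consider any rule $\xi_k\leqslant c_k\kappa^a(\delta_k/L)^b$ with prescribed constants $c_k>0$. Letting $\beta\to0$ shows that it admits misconvergence if $b<1/2$. Letting also $\rho\to0$ shows the same if $b=1/2$ and $a<1$. In the form (2.2) the example has $\|s_1\|/\|r_1\|=O(\|r_1\|^2)$, so it meets any fixed tolerance when $\beta$ is small.

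### 3.2 MINRES with a fixed tolerance

The residual in Theorem 3.1 was chosen by hand. MINRES can produce harmful residuals on its own, and it does so with positive probability for a random start.

**Theorem 3.2.** *Let $\xi>0$ be sufficiently small and $A=\mathrm{diag}(-1,0,2,2+\xi)$. In Algorithm 1 take $\mathcal V_k=\mathrm{span}\{u_k\}$ for all $k$. Solve (2.2) by MINRES with zero initial guess, stopped at the first iterate with $\|s_k\|\leqslant\xi\|r_k\|$. Then there is a nonempty open set of starting vectors, none orthogonal to $x$, for which $\theta_k\to\lambda_2$ and $\angle(u_k,x_2)\to0$.*

*Proof.* Diagonal unitary matrices commute with $A$ and with the iteration, so it suffices to treat real vectors. Let

$$\Lambda=\mathrm{diag}(\mu_1,\mu_2,\mu_3)=\mathrm{diag}(-1,2,2+\xi)$$

be the restriction of $A$ to $x_2^\perp$. Write $u$ as a multiple of $x_2+\Lambda^{-1}z$, where $z\in x_2^\perp$ has three nonzero entries. Then $r=z+O(\|z\|^2)$, and the matrix in (2.2) is $A+O(\|z\|)$.

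*The limiting map.* Apply two MINRES steps to $\Lambda t=-z$. Every polynomial $p$ of degree at most two satisfies $p(0)=\sum\ell_ip(\mu_i)$, where

$$\ell_1=\frac{2(2+\xi)}{3(3+\xi)},\qquad\ell_2=\frac{2+\xi}{3\xi},\qquad\ell_3=-\frac2{\xi(3+\xi)}.$$

The values $p_i=p(\mu_i)$ of the residual polynomial minimize $\sum p_i^2z_i^2$ subject to $\sum\ell_ip_i=1$. Hence

$$p_i=\frac{\ell_i}{Nz_i^2},\qquad N=\sum_j\frac{\ell_j^2}{z_j^2},\qquad\|s\|^2=\frac1N,\qquad t_i=-\frac{(1-p_i)z_i}{\mu_i}.$$

If $t^T\Lambda t>0$, the smallest Ritz vector on $\mathrm{span}\{u,t\}$ is, to first order in $\|z\|$, a multiple of $u+\alpha t$ with $\alpha=-z^Tt/t^T\Lambda t$. This gives the limiting map

$$z_i'=m_iz_i,\qquad m_i=1-\alpha(1-p_i),\qquad\alpha=\frac{\sum z_i^2(1-p_i)/\mu_i}{\sum z_i^2(1-p_i)^2/\mu_i}.\tag{3.1}$$

Put $\nu=(2+\xi)(1+\xi)/2>1$, $b_1=z_2^2/2-z_1^2$ and $b_2=z_3^2/\mu_3$, and define

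$$X=\ln\frac{b_1}{\nu b_2},\qquad Y=\ln\frac{p_2}{p_1}=\ln\frac{\ell_2z_1^2}{\ell_1z_2^2}.$$

These are smooth coordinates for the ratios $z_1^2:z_2^2:z_3^2$ near the point $X=Y=0$, which is

$$(z_1^2,z_2^2,z_3^2)\ \propto\ \Big(\ell_1,\ \ell_2,\ \frac{\ell_2-2\ell_1}{1+\xi}\Big).\tag{3.2}$$

*An invariant line.* Let $Y=0$. Then $p(-1)=p(2)$, so

$$1-p(\mu)=\tfrac12(1-p_2)\,\mu(\mu-1),\qquad1-p_3=\nu(1-p_2).\tag{3.3}$$

As $p_3<0$, we have $1-p_2>0$. Therefore $t^T\Lambda t=(1-p_2)^2(b_1+\nu^2b_2)>0$ and $\alpha>0$, and (3.1) gives

$$m_1=m_2=\frac{\nu(\nu-1)b_2}{b_1+\nu^2b_2},\qquad m_3=-\frac{(\nu-1)b_1}{b_1+\nu^2b_2}.$$

Thus $Y'=0$ and $X'=-X$. This is the classical zigzag of steepest descent in two dimensions [17]. At $X=0$ all the $|m_i|$ equal $(\nu-1)/(\nu+1)<1$.

*The line attracts.* On $Y=0$, the numerator of $\alpha$ minus its denominator is, by (3.3),

$$\sum_i\frac{z_i^2p_i(1-p_i)}{\mu_i}=\frac{1-p_2}{2N}\sum_i\ell_i(\mu_i-1)=-\frac{1-p_2}{2N}<0.$$

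So $\alpha<1$, and $m_2=1-\alpha+\alpha p_2>\alpha p_2>0$. Near the line,

$$Y'=Y+2\ln(m_1/m_2),\qquad m_1-m_2=\alpha p_2(e^{-Y}-1).$$

Consequently

$$\frac{\partial Y'}{\partial Y}\Big|_{Y=0}=1-\frac{2\alpha p_2}{m_2}\in(-1,1).$$

*The stopping test.* In the scaling (3.2), as $\xi\to0$ we have $z_1^2=\ell_1\to4/9$, while $z_2^2$, $z_3^2$, $\ell_2$ and $-\ell_3$ are all asymptotic to $2/(3\xi)$. The squared relative residuals after one and two MINRES steps are, respectively,

$$\frac{\sum_{i<j}z_i^2z_j^2(\mu_i-\mu_j)^2}{\|z\|^2\,\|\Lambda z\|^2}\sim\frac{3\xi}4,\qquad\frac1{N\|z\|^2}\sim\Big(\frac{3\xi}4\Big)^2.$$

Fix $\xi$ so small that the first exceeds $\xi^2$ and the second is below $\xi^2$. By continuity, MINRES applied to (2.2) stops after exactly two steps whenever $|X|$, $|Y|$ and $\|z\|$ are small.

*The actual iteration.* In this region the MINRES least squares problem, divided by $\|z\|$, has full rank. The $2\times2$ projected matrix has distinct eigenvalues. Both properties persist at $\|z\|=0$. Hence $z'/\|z\|$ is a smooth function of $\|z\|$ and $z/\|z\|$ up to $\|z\|=0$, and the actual step differs from (3.1) by $O(\|z\|^2)$.

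It follows that there are constants $\rho<1$ and $c_0>0$ such that, for small $|X|$, $|Y|$ and $\|z\|$, the actual step satisfies

$$|X'|\leqslant|X|+c_0(|Y|+\|z\|),\qquad|Y'|\leqslant\rho|Y|+c_0\|z\|,\qquad0<\|z'\|\leqslant\rho\|z\|.$$

Put $c_1=c_0/(1-\rho)$ and $c_2=c_0(1+c_1)/(1-\rho)$. Then $|X|+c_1|Y|+c_2\|z\|$ does not increase. The vectors for which this quantity is below a sufficiently small positive number form a nonempty open set, which the iteration never leaves. On this set $z_1\neq0$, so $x^*u\neq0$, and $z$ tends to zero geometrically. $\square$

For small $\xi$ this example satisfies $\xi(\lambda_n-\lambda)/(\lambda_2-\lambda)<1$, the condition for local convergence of the simplified JD method in [5, 8]. The residual norms tend to zero and the Ritz values decrease, yet the limit is wrong. By Theorem 2.4, the same starting vectors lead to $(\lambda,x)$ when the inner systems are solved to the accuracy (1.1).
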